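# One Smooth Function in the Plane Makes a Pattern Search Fail for Every Irrational Mesh Update Parameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence analysis of generalized pattern search requires a rational mesh update parameter $\tau$. Audet (2004) justified this requirement with a discontinuous function depending on $\tau$, and asked whether a continuous example exists. We consider coordinate search in which the mesh size is divided by $\tau$ after a failure and multiplied by $\tau$ after a success, without exceeding its initial value. We construct a single $C^\infty$ function on $\mathbb R^2$ with bounded level sets. From one fixed starting point and initial mesh size, its values along the iterates tend to the minimum for every rational $\tau>1$. For every irrational $\tau>1$, the mesh size and the gradient norm stay bounded away from zero.

More generally, for polling rules based on comparisons, the sets of values of $\tau$ for which this method can fail are exactly the $G_{\delta\sigma}$ sets of irrational numbers. The dimension cannot be lowered, and failure for every irrational $\tau$ cannot hold on an open set of initial data. Without the cap on the mesh size, the example remains valid for $\tau\ge12$.

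**Keywords:** pattern search algorithms, convergence analysis, rationality requirement, counterexample

## 1. Introduction

Consider the minimization of a continuously differentiable function $f:\mathbb R^n\to\mathbb R$ with bounded level sets by a generalized pattern search (GPS) algorithm. Such an algorithm accepts any decrease of $f$, however small, and changes its mesh size $\Delta_k$ by integer powers of a parameter $\tau>1$. Torczon (1997) and Audet and Dennis (2003) prove that when $\tau$ is rational,
$$\liminf_{k\to\infty}\Delta_k=0\qquad\text{and}\qquad\liminf_{k\to\infty}\|\nabla f(x_k)\|=0.\tag{1}$$
Rationality confines the iterates to a lattice for as long as $\Delta_k$ is bounded below. It can be traded for other requirements on the algorithm, such as sufficient decrease or a mesh size that is forced to zero (Coope and Price, 2001; Kolda et al., 2003).

Example B of Audet (2004) shows that the first statement in (1) can fail when $\tau$ is irrational. The iterates there follow an irrational rotation. The function is discontinuous and is built from $\tau$, and the run uses a special SEARCH step. Audet asks whether the mesh size can stay bounded away from zero for a continuous function. We know of no published answer. The later counterexamples of Audet et al. (2022) and of Huang and Zhang (2026) concern discontinuous functions and random poll directions, respectively.

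This paper answers the question in a strong form. The function is $C^\infty$, the SEARCH is empty, and both statements in (1) fail. Moreover, *the same function works for every irrational $\tau$*, in the smallest possible dimension. We also determine which sets of values of $\tau$ can be the set where the method fails.

The irrational rotation is borrowed from Example B. Iterates that cycle near non-stationary points recall the example of Powell (1973) for exact coordinate minimization. The main difficulty here is different: uncountably many runs must share one plane without disturbing each other.

Section 2 states the algorithm and the main result. Section 3 builds the example, and Section 4 shows in which respects it cannot be improved.

**Notation.** Points of $\mathbb R^2$ are written $(a,b)$ and open intervals $]s,t[$. A $G_\delta$ set is a countable intersection of open sets, and a $G_{\delta\sigma}$ set is a countable union of $G_\delta$ sets. The irrational numbers form a $G_\delta$ set.

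## 2. Pattern search with an arbitrary mesh update parameter

### 2.1. The algorithm

**Coordinate search with parameter $\tau>1$**

- INITIALIZATION: Choose $x_0\in\mathbb R^n$ and $\Delta_0>0$.
- POLL: Look for an *improved point*, with value strictly less than $f(x_k)$, among the points $x_k\pm\Delta_ke_i$, $i=1,\dots,n$.
- PARAMETER UPDATE: If there is one, let $x_{k+1}$ be an improved point and set $\Delta_{k+1}=\min\{\tau\Delta_k,\Delta_0\}$. Otherwise set $x_{k+1}=x_k$ and $\Delta_{k+1}=\Delta_k/\tau$.

For rational $\tau$ this is a GPS instance with directions $[I,-I]$ and an empty SEARCH. The mesh sizes in Example B obey the same update rule.

We use two known facts, valid when $f$ is $C^1$ with bounded level sets (Torczon, 1997; Audet and Dennis, 2003).

- **(K1)** If $\tau$ is rational, then $\inf_k\Delta_k=0$.
- **(K2)** If $\inf_k\Delta_k=0$, then some limit point of the iterates is stationary.

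Fact (K2) holds for every $\tau$. It follows from the mean value theorem at unsuccessful iterations with $\Delta_k\to0$.

A polling rule is *ordinal* if it selects the improved point as a fixed function of the ranking, ties included, of $f$ at $x_k$ and the poll points. Examples are taking the first improved point in a fixed order, and taking the best one with fixed tie-breaking. Given $f$, $x_0$, $\Delta_0$ and such a rule, the *failure set* consists of those $\tau>1$ for which no limit point is stationary.

### 2.2. Summary of the results

**Theorem 2.1.** *Let $B\subset\,]1,\infty[$ be a $G_{\delta\sigma}$ set of irrational numbers. There is a function $f\in C^\infty(\mathbb R^2)$, with bounded level sets and minimum value $0$, whose stationary points are all global minimizers, and which has the following properties. For coordinate search from $x_0=(\frac92,-\frac12)$ with $\Delta_0=1$, and for any choice among improved points:*

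1. *if $\tau$ is irrational, then $\Delta_k\in\{1,1/\tau\}$ for all $k$;*
2. *if $\tau\in B$, then $\inf_k\|\nabla f(x_k)\|>0$;*
3. *if $\tau\notin B$, then $f(x_k)\to0$.*

*In particular, $f$ can be chosen so that a stationary limit point exists if and only if $\tau$ is rational.*

Adding the squares of further variables, started at zero, extends the theorem to every $n\ge2$. Section 4 shows that every failure set is a $G_{\delta\sigma}$ set of irrationals.

The function is a small perturbation of an L-shaped valley. The iterates travel along one arm at a constant distance from the valley floor, using steps of lengths $1$ and $1/\tau$. They then pass through the corner to the other arm, a little closer to the floor. The perturbation guides them, and decides whether the distance tends to zero.

Three features let all values of $\tau$ coexist. Only finitely many of them use any given line parallel to an arm. A single ordering of the points on that line serves them all. Finally, none of them meets the exit of another.

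## 3. The example

Throughout this section, $\sigma=1/\tau\in\,]0,1[$.

### 3.1. The valley

Let $\alpha\in C^\infty(\mathbb R)$ vanish on $]-\infty,-\frac12]$, increase strictly on $[-\frac12,\frac12]$, and satisfy $\alpha(v)+\alpha(-v)=1$. Define the smoothed minimum
$$u(a,b)=\alpha(a-b)\,b+\alpha(b-a)\,a .$$
This function is symmetric, and satisfies
$$\min\{a,b\}\le u(a,b)\le\tfrac{a+b}2,\qquad u(a+t,b+t)=u(a,b)+t.$$
It equals $\min\{a,b\}$ when $|a-b|\ge\frac12$. It lies strictly between $a$ and $b$ when $0<|a-b|<\frac12$.

Let $W\in C^\infty(\mathbb R)$ be even, convex and zero exactly on $[-5,5]$, with $W(6)\ge1$. The objective function will be
$$f(a,b)=u(a,b)^2+W(a-b)+h(a,b).\tag{2}$$

**Lemma 3.1.** *Suppose that $h$ is $C^\infty$, that $h$ and $\nabla h$ vanish where $u=0$, and that $|\partial_ah+\partial_bh|\le|u|$. Then*
$$f\ge\tfrac12u^2+W(a-b),\qquad\|\nabla f\|\ge|u|/\sqrt2.$$
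*The level sets of $f$ are bounded, and its stationary points are its zeros. If $r>0$ and $h=0$ wherever $|u|=r$, then $f-W(a-b)-r^2$ has the sign of $|u|-r$.*

**Proof:** Parametrize each line of direction $(1,1)$ by $u$. Along it, $W(a-b)$ is constant and $df/du$ lies between $u$ and $3u$. This gives both inequalities and the last statement.

On a level set, $u$ and $a-b$ are bounded. Since $u$ lies between $a$ and $b$, so are $a$ and $b$. Finally, a point is stationary exactly when $u=0$ and $W'(a-b)=0$, that is, when $f=0$. □

### 3.2. Return times of the rotation

For $i\in\mathbb Z$, put
$$\theta_i(\sigma)=i\sigma-\lfloor i\sigma\rfloor-\tfrac12\in[-\tfrac12,\tfrac12[ .$$
Then $\theta_i+\sigma$ equals $\theta_{i+1}$ or $1+\theta_{i+1}$, and $\theta_{-1}=\frac12-\sigma$. Define the *bands*
$$I_{m,j}=\big]\,2^{-m-1}(1+2^{-j-1}),\ 2^{-m-1}(1+2^{-j})\,\big[,\qquad m\ge1,\ j\ge0.$$
They are disjoint and cover the irrational numbers of $]0,\frac12[$. For fixed $m$ they lie in $]2^{-m-1},2^{-m}[$ and move down as $j$ increases.

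The next lemma limits the time allowed to reach each band, independently of $\sigma$. Its last step is Khintchine's (1926) argument that only rational numbers are singular.

**Lemma 3.2.** *There are integers $N_{m,j}\ge2^m$ with the following property. For every $m$ and every irrational $\sigma\in\,]0,1[$, there are infinitely many $j$ for which some integer $i$ satisfies*
$$j<i\le N_{m,j},\qquad i\equiv1\pmod{j!},\qquad\theta_i(\sigma)\in I_{m,j}.$$

**Proof:** Fix $m$, and consider the integers $i>j$ with $i\equiv1\pmod{j!}$. If $\sigma$ is irrational, the numbers $i\sigma$ are dense modulo one. If $\sigma$ has reduced denominator $s$, they are equally spaced modulo one, with gaps at most $j!/s$.

Hence there is a strictly increasing sequence of positive integers $Q_j$ such that some $\theta_i(\sigma)$ lies in $I_{m,j}$ whenever $\sigma\notin R_j$, where $R_j$ is the set of rationals with denominator at most $Q_j$. The compact set
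$$K_j=\{\sigma\in[0,1]:\operatorname{dist}(\sigma,R_j)\ge1/(2Q_{j+1}^2)\}$$
is therefore covered by finitely many of the open sets $\{\sigma:\theta_i(\sigma)\in I_{m,j}\}$. Let $N_{m,j}\ge2^m$ bound their indices.

Suppose that $\sigma\notin K_j$ for all large $j$. Choose $r_j\in R_j$ with $|\sigma-r_j|<1/(2Q_{j+1}^2)$. Then $|r_j-r_{j+1}|<1/Q_{j+1}^2$, which forces $r_j=r_{j+1}$. So $\sigma=\lim r_j$ is rational. Thus each irrational $\sigma$ belongs to infinitely many $K_j$. □

### 3.3. The points used on one horizontal line

A *height* is an irrational number $b\in\,]-\frac14,\frac12[$. Fix a height $b$, with $|b|\in I_{m,j}$. The parameters allowed at this height are
$$A(b)=\{\sigma\in\,]2|b|,1[\ :\ \theta_q(\sigma)=b\text{ for some }q\in\{1,\dots,N_{m,j}\}\}.$$
Each has the form
$$\sigma=(b+\tfrac12+l)/q,\qquad l\in\{0,\dots,q-1\}.\tag{3}$$
So $A(b)$ is finite and its elements are irrational. The integer $q$ is determined by $\sigma$, and we call it the *index* of $\sigma$ at height $b$.

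Every element of $\mathbb Q+\mathbb Qb$ has a unique expression $s+tb$ with $s,t\in\mathbb Q$. We call $t$ its *slope*. If $\sigma$ has index $q$, then $\theta_i(\sigma)$ has slope $i/q$.

For each $\sigma\in A(b)$, of index $q$, choose two *exit times* $i_1(\sigma)$ and $i_2(\sigma)$. They must be coprime to $q$ and satisfy $q<i_1<i_2$ and
$$\begin{aligned}\theta_{i_1}(\sigma)&\in I_{m,j'},& i_1&\le N_{m,j'}&&\text{for some }j'>j,\\ \theta_{i_2}(\sigma)&\in I_{m+3,j''},& i_2&\le N_{m+3,j''}&&\text{for some }j''.\end{aligned}\tag{4}$$
Lemma 3.2 provides arbitrarily large choices. We treat the elements of $A(b)$ in order of non-increasing index. Each time, we take $i_1/q$ larger than the ratios $i_2/q$ of all elements already treated. Both $\theta_{i_1}(\sigma)$ and $\theta_{i_2}(\sigma)$ lie in $]0,|b|[$.

**Lemma 3.3.** *Let $\sigma,\sigma'\in A(b)$.*

*(a) If $\theta_i(\sigma)=\theta_{i'}(\sigma')$, where $i$ is an exit time of $\sigma$ and $i'\le i_2(\sigma')$, then $\sigma'=\sigma$ and $i'=i$.*

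*(b) Let $\xi=\theta_{i_2}(\sigma)$, or let $b>0$ and $\xi=\theta_{i_1}(\sigma)$. Then $|\xi-b|<\frac12$ and $0<\xi<|u(\xi,b)|<|b|$.*

**Proof:** (a) Let $q,q'$ be the indices. Equality of slopes gives $i/q=i'/q'$, so $q$ divides $q'$. If $q'>q$, then $\sigma'$ was treated before $\sigma$, and $i'/q'<i/q$, a contradiction. Hence $q'=q$ and $i'=i$. In the notation of (3), $i(l-l')/q$ is then an integer, so $l=l'$.

(b) If $b>0$, then $0<\xi<b<\frac12$, and $u(\xi,b)$ lies strictly between $\xi$ and $b$. If $b<0$, then $0<\xi<2^{-m-3}<|b|/4$. Thus $0<\xi-b<\frac12$ and $b<u(\xi,b)\le(\xi+b)/2<-3|b|/8$. □

Let $P(b)$ be the finite set formed, as $\sigma$ ranges over $A(b)$, by the numbers
$$2+\theta_i(\sigma),\quad3+\theta_i(\sigma)\qquad(-1\le i\le i_2(\sigma)),$$
$$4+\theta_{-1}(\sigma),\qquad1+\theta_{i_1}(\sigma),\qquad1+\theta_{i_2}(\sigma).$$
It is contained in $]1,\frac92-2|b|[\ \setminus\{\frac72\}$. The other horizontal poll points that we need to control form the set
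$$P'(b)=\{p\pm1,\ p\pm\sigma:\ p\in P(b),\ \sigma\in A(b)\}\setminus P(b).$$

Order $P(b)$ by increasing slope, and points of equal slope by decreasing value. Number them $1,2,\dots$ in this order, and call this number the *rank*.

The set $B$ enters the construction only at the following step. Since finite unions of $G_\delta$ sets are $G_\delta$ sets, we may write
$$\{1/\tau:\tau\in B\}=\bigcup_{m\ge1}S_m,\qquad S_m=\bigcap_{j\ge0}O_{m,j},\tag{5}$$
where the $S_m$ increase with $m$ and the open sets $O_{m,j}$ decrease with $j$. Let $\gamma_{m,j}:\mathbb R\to[0,1]$ be $C^\infty$ and positive exactly on $O_{m,j}$.

The *depth* $d(p)$ of $p\in P(b)$ is its rank, except at the first exits, where
$$d(1+\theta_{i_1}(\sigma))=d(2+\theta_{i_1}(\sigma))+\begin{cases}\gamma_{m,j}(\sigma)&\text{if }b>0,\\0&\text{if }b<0.\end{cases}\tag{6}$$
This is unambiguous by Lemma 3.3(a). Every depth is positive and at most the rank.

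### 3.4. The objective function

The elements of $A(b)$, $P(b)$ and $P'(b)$ are values of affine functions of $b$ with rational coefficients. Two such functions that agree at an irrational point are identical. Also, $i\sigma$ is not an integer for $i\ne0$, and no number of the form (3) equals $2|b|$.

Consequently, the exit times chosen at one height remain valid at all nearby heights. The three sets are then given by the same affine functions, with the same ranks. We use these formulas at nearby rational values of $b$ too.

Apply this observation at $b=r$, and also at $b=-r$ if $r<\frac14$. It shows that each irrational $r\in\,]0,\frac12[$ lies in an open interval $J$, with rational endpoints and contained in a band, on which these data are valid. By shrinking $J$, we obtain $\rho>0$ such that the following hold whenever $|b|\in J$ and $b>-\frac14$:

- **(J1)** For $p\in P(b)$, the interval $[p-\rho,p+\rho]$ lies in $]1,\frac92-2|b|[\ \setminus\{\frac72\}$ and contains no other point of $P(b)\cup P'(b)$.
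- **(J2)** $\sigma-|b|>\sup J$ for all $\sigma\in A(b)$.
- **(J3)** $|u(\xi,b)|<\inf J$ for all $\xi$ as in Lemma 3.3(b).

These properties pass to subintervals. There are only countably many intervals with rational endpoints. Enumerate those obtained, keep one set of data for each, and remove from each the closures of its predecessors. This yields disjoint open intervals $J_1,J_2,\dots$ that satisfy (J1)–(J3) and cover the irrationals of $]0,\frac12[$. From now on, the data at a height $b$ are those of the interval containing $|b|$.

Let $\chi_\nu\in C^\infty(\mathbb R)$ be positive on $J_\nu$ and zero elsewhere. Let $\beta\ge0$ be $C^\infty$ and supported in $[-1,1]$, with $\beta(0)=1$. For $|b|\in J_\nu$ and $b>-\frac14$, put
$$h_\nu(a,b)=-\chi_\nu(|b|)\sum_{p\in P(b)}d(p)\,\beta\Big(\frac{a-p}{\rho_\nu}\Big),$$
and put $h_\nu=0$ elsewhere. This function is $C^\infty$ with compact support.

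Choose $\varepsilon_\nu>0$ so that the $C^\nu$ norm of $\varepsilon_\nu h_\nu$ is at most $2^{-\nu}$ and $\varepsilon_\nu|\partial_ah_\nu+\partial_bh_\nu|\le\inf J_\nu$. Define $f$ by (2), with
$$h(a,b)=\sum_{\nu\ge1}\varepsilon_\nu\big(h_\nu(a,b)+h_\nu(b,a)\big).$$
The series converges with all its derivatives. So $f$ is $C^\infty$, and it is symmetric in $a$ and $b$.

The function $h_\nu$ and its gradient vanish outside $\{a>1,\ |b|\in J_\nu\}$, and on that set $u=b$. These sets and their mirror images are pairwise disjoint. Hence Lemma 3.1 applies. Its last statement holds for $r=\frac12$ and for the endpoints of every $J_\nu$.

**Lemma 3.4.** *Let $b$ be a height and $\sigma\in A(b)$.*

*(a) There is $c>0$ such that $f(p,b)=b^2-c\,d(p)$ for all $p\in P(b)$. If $z\in P'(b)$ and $z\ge\frac12$, then $f(z,b)\ge b^2$.*

*(b) If $a\ge\frac12$ and $\Delta\in\{\sigma,1\}$, then $f(a,b\pm\Delta)>b^2$.*

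*(c) For $\xi$ as in Lemma 3.3(b), we have $f(\xi,b)<f(1+\xi,b)$. The only improved poll point of $(\xi,b)$ with mesh size $1$ is $(\xi,1+b)$, and $f(\xi,1+b)\le\xi^2$.*

**Proof:** Let $|b|\in J_\nu$.

(a) The first statement follows from (J1), with $c=\varepsilon_\nu\chi_\nu(|b|)$. By (J1) again, $h(z,b)=0$. Moreover $u(z,b)\ge b$ if $b>0$, and $u(z,b)=b$ if $b<0$.

(b) Put $r=\sup J_\nu\le\frac12$. By (J2), $u(a,b+\Delta)\ge\min\{a,b+\Delta\}\ge r$ and $u(a,b-\Delta)=b-\Delta<-r$. Lemma 3.1 gives $f\ge r^2>b^2$ at both points.

(c) By (J3) and Lemma 3.1,
$$f(\xi,b)=u(\xi,b)^2<(\inf J_\nu)^2<f(1+\xi,b).$$
Since $|\xi-b|<\frac12$, the value of $u$ at each of the four poll points is its smaller coordinate. At $(\xi-1,b)$ and $(\xi,b-1)$ this gives $|u|>\frac12$, so $f>\frac14$. At $(\xi,1+b)$ it gives $f\le\xi^2<u(\xi,b)^2$, because $h\le0$. □

### 3.5. The iterates

Fix an irrational $\sigma$, and write $\theta_i$ for $\theta_i(\sigma)$. A success with mesh size $1$ or $\sigma$ is followed by mesh size $1$. So the algorithm polls around each new point with step $1$ and, if that fails, with step $\sigma$. We show that one of these two polls always succeeds, and that the improved point is unique.

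**Theorem 3.5.** *Let $b$ be a height with $|b|\in I_{m,j}$, and let $\sigma\in A(b)$ have index $q$. Suppose that the algorithm is at $(2+\theta_i,b)$ with mesh size $1$, where $-1\le i<q$. Put*
$$i^*=\begin{cases}i_1(\sigma)&\text{if }b>0\text{ and }\sigma\in O_{m,j},\\ i_2(\sigma)&\text{otherwise,}\end{cases}\qquad\xi=\theta_{i^*}.$$
*Then the algorithm reaches $(\xi,2+\theta_q)$ with mesh size $1$. Until then, all mesh sizes are $1$ or $\sigma$, and all iterates satisfy $|u|\ge\xi$. Moreover, $\xi$ is a height and $\sigma\in A(\xi)$ has index $i^*>q$.*

**Proof:** The last statement follows from (4) and from $2\xi<2|b|<\sigma$. Recall that $b=\theta_q$. We claim that the moves are those of Table 1.

*Table 1. The moves of one cycle.*

| Row | Current point | Successful mesh size | Only improved point |
|---|---|---|---|
| 1 | $(3+\theta_i,b)$, $i\le i^*$ | $1$ | $(2+\theta_i,b)$ |
| 2 | $(2+\theta_i,b)$, $i<i^*$ | $\sigma$ | $(2+\theta_i+\sigma,b)$ |
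| 3 | $(2+\xi,b)$ | $1$ | $(1+\xi,b)$ |
| 4 | $(1+\xi,b)$ | $1$ | $(\xi,b)$ |
| 5 | $(\xi,b)$ | $1$ | $(\xi,1+b)$ |
| 6 | $(\xi,1+b)$ | $1$ | $(\xi,2+b)$ |

In rows 1–4 the current value is less than $b^2$, so the vertical poll points are rejected by Lemma 3.4(b). In rows 1–3, Lemma 3.4(a) shows that a horizontal poll point is improved exactly when it lies in $P(b)$ and has a larger depth. The step $+1$ keeps the slope and increases the coordinate. It therefore leads out of $P(b)$ or to a smaller rank, and is rejected.

*Row 1.* The step $-1$ increases the rank, and the depth equals the rank at both points.

*Row 2.* By Lemma 3.3(a), $1+\theta_i$ lies in $P(b)$ only if $i$ is an exit time of $\sigma$. As $i<i^*$, this means $i=i_1$ and $i^*=i_2$. In that case (6) gives equal depths. So the poll with step $1$ fails. The step $-\sigma$ lowers the slope and is rejected. The step $+\sigma$ leads to $2+\theta_{i+1}$ or $3+\theta_{i+1}$, which has a larger slope and hence a larger depth.

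*Row 3.* The point $1+\xi$ has a larger depth than $2+\xi$. This follows from (6) if $i^*=i_1$, and from the ordering if $i^*=i_2$.

*Rows 4 and 5.* In row 4, the step $+1$ returns to the previous point and is rejected. The rest is Lemma 3.4(c).

*Row 6.* By symmetry, consider the point $(1+b,\xi)$, whose value is at most $\xi^2$. Its vertical poll points are rejected by Lemma 3.4(b) at height $\xi$. The step $-1$ returns to the mirror image of the previous point. Since $q<i^*$, we have $2+b=2+\theta_q\in P(\xi)$.

The points of $P(\xi)$ below $\frac32$ lie in $]1,1+\xi[$, and $|b|>\xi$. So $1+b\in P'(\xi)$. Lemma 3.4(a) now gives $f(2+b,\xi)<\xi^2\le f(1+b,\xi)$.

Rows 1 and 2 raise $i$ one unit at a time until $i=i^*$, and rows 3–6 complete the cycle. The bound on $|u|$ follows from Lemma 3.3(b). □

**Proof of Theorem 2.1:** Lemma 3.1 gives the general properties of $f$. If $\tau$ is rational, then (K1) and (K2) provide a stationary limit point. It is a zero of $f$, so the monotone sequence $f(x_k)$ tends to $0$.

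Let $\tau$ be irrational. By (J1), $h(a,b)=0$ whenever $a=\frac72$, or $|b|\le\frac12$ and $a\ge\frac92-2|b|$, or $a\ge\frac92$.

Consider a point $(\frac92,b)$ with $-\frac12\le b<-\sigma/2$, such as $x_0$. Its value is $b^2$. The horizontal poll points with steps $1$ and $\sigma$ have values at least $b^2$, and so do the vertical ones with step $1$. With step $\sigma$, the only improved point is $(\frac92,b+\sigma)$.

The algorithm therefore reaches $(\frac92,b_0)$, where $b_0=-\frac12+q\sigma$, $q\ge1$ and $|b_0|<\sigma/2$. Equality is excluded because $\sigma$ is irrational. If $b_0<0$, then $\sigma<\frac12$ and $b_0>-\frac14$. Thus $b_0$ is a height. As $q\sigma<1$, we have $b_0=\theta_q$. If $|b_0|\in I_{m,j}$, then $q<1/\sigma<1/(2|b_0|)<2^m$. Hence $\sigma\in A(b_0)$.

At $(\frac92,b_0)$ the poll with step $1$ fails. With step $\sigma$, the only improved point is $(\frac92-\sigma,b_0)=(4+\theta_{-1},b_0)$. The argument for row 1 then gives two steps $-1$, which lead to $(2+\theta_{-1},b_0)$.

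Theorem 3.5 now applies. Since $f$ is symmetric, it applies again after each cycle, with the coordinates exchanged. This proves statement 1.

Let $b_0,b_1,\dots$ be the successive heights, with $|b_\ell|\in I_{m_\ell,j_\ell}$. They are positive for $\ell\ge1$, and for these $\ell$:

- if $\sigma\in O_{m_\ell,j_\ell}$, then $m_{\ell+1}=m_\ell$ and $j_{\ell+1}>j_\ell$;
- otherwise $m_{\ell+1}=m_\ell+3$.

If $\sigma\in S_m$, the first case occurs whenever $m_\ell\ge m$, so $\{m_\ell\}$ is bounded. Conversely, if $m_\ell$ is eventually equal to $m$, then $\sigma\in O_{m,j}$ for infinitely many $j$, so $\sigma\in S_m$. By (5), $\{m_\ell\}$ is bounded if and only if $\tau\in B$.

If it is bounded, then $|u(x_k)|$ is bounded away from zero, and Lemma 3.1 gives statement 2. If not, then $b_\ell\to0$. The value of $f$ at the start of cycle $\ell$ is less than $b_\ell^2$, which gives statement 3. □

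**Corollary 3.6.** *Suppose that every success is followed by $\Delta_{k+1}=\tau\Delta_k$, with no cap. Then Theorem 2.1 holds for the same function and all $\tau\ge12$, with $\Delta_k\in\{\tau,1,1/\tau\}$ in statement 1.*

**Proof:** We have $f(x_0)=\frac14$ and $f\ge W(a-b)$. So $|a-b|<6$ on the level set of $x_0$, and every poll with step $\tau\ge12$ fails. Removing the cap only inserts one unsuccessful iteration after each success with step $1$. □

## 4. Tightness of the example

In this section, $f:\mathbb R^n\to\mathbb R$ is any $C^1$ function with bounded level sets. The algorithm is that of Section 2.1, with an ordinal polling rule.

### 4.1. The possible failure sets

**Theorem 4.1.** *Let $n\ge2$. A subset of $]1,\infty[$ is a failure set for some $f$, $x_0$ and $\Delta_0$ if and only if it is a $G_{\delta\sigma}$ set of irrational numbers.*

**Proof:** Sufficiency is Theorem 2.1. By (K1) and (K2), a failure set contains no rational number.

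For fixed $k$, split $]1,\infty[$ into finitely many pieces according to the rankings observed before iteration $k$. On each piece, the iterates $x_0,\dots,x_k$ and their poll points are given by polynomials in $1/\tau$. Each piece is thus defined by finitely many equalities and strict inequalities between continuous functions of $\tau$.

Hence $E_{k,m}=\{\tau:\|\nabla f(x_k)\|>1/m\}$ is a finite union of intersections of an open set with a closed set. It is therefore a $G_\delta$ set. The iterates are bounded, so the failure set is $\bigcup_m\bigcap_{k\ge m}E_{k,m}$. □

For example, the method can be made to fail exactly for the transcendental values of $\tau$, or exactly for the irrational algebraic ones. Theorem 4.1 parallels the classical description, due to Hahn and to Sierpiński (1921), of the sets where a sequence of continuous functions diverges.

### 4.2. The dimension

**Proposition 4.2.** *If $n=1$, the failure set is empty.*

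**Proof:** By (K2), we may assume that $\inf_k\Delta_k>0$. Then the steps $x_{k+1}-x_k$ take finitely many values. Also, infinitely many iterations are successful, so there are infinitely many distinct iterates. Let $L$ be the compact set of limit points. By monotonicity, $f$ is constant on $L$.

Suppose that $L$ is finite, and let $z_k\in L$ be nearest to $x_k$. The differences $(x_{k+1}-z_{k+1})-(x_k-z_k)$ tend to zero and lie in a finite set. So $x_k-z_k$ is eventually constant, which leaves only finitely many distinct iterates. This is a contradiction.

Thus $L$ has a non-isolated point, and $f'$ vanishes there. □

### 4.3. The initial data

**Proposition 4.3.** *For all $(x_0,\Delta_0)$ outside a meager set, the failure set is meager. In particular, failure for every irrational $\tau$ cannot occur on a nonempty open set of initial data.*

**Proof:** Let $\Omega$ be the set of pairs $(x,\Delta)$ near which the ranking of $f$ at $x$ and its poll points is constant. Its complement lies in a finite union of boundaries of open sets. So $\Omega$ is open and dense. Consequently, for $(x_0,\Delta_0)$ outside a meager set,
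$$(x_0+\Delta_0z,\ s\Delta_0)\in\Omega\qquad\text{for all }z\in\mathbb Q^n\text{ and all rational }s>0.$$

Fix such initial data, a rational $\tau$ and $\epsilon>0$. Every pair $(x_k,\Delta_k)$ has the displayed form, and (K1) gives a $k$ with $\Delta_k<\epsilon$. By induction over the first $k$ iterations, all parameters close enough to $\tau$ produce the same rankings, and also give $\Delta_k<\epsilon$.

So $\{\tau:\inf_k\Delta_k<\epsilon\}$ contains a dense open set. Taking $\epsilon=1,\frac12,\frac13,\dots$ and applying (K2) shows that the failure set is meager. By Baire's theorem, the irrational numbers greater than one do not form a meager set. □

## 5. Discussion

Smoothness of the objective function cannot replace the rationality of $\tau$. This remains true for plain coordinate polling in the plane, on a function with bounded level sets whose stationary points are all global minimizers. No Diophantine condition on an irrational $\tau$ can restore (1) in general. Drawing $\tau$ from a continuous distribution after the problem has been fixed does not restore it either, since the example then fails with probability one.

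Two limitations remain. The example uses one starting point and one initial mesh size, and Proposition 4.3 shows that some such restriction is necessary. Without a cap on the mesh size, we have treated only $\tau\ge12$. We do not know whether one smooth function in the plane can make the uncapped method fail for every irrational $\tau>1$.
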